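# A normal lexicographic weak maximum principle for optimal control problems with mixed constraints under constant rank conditions

Claude

*Autonomous unpublished manuscript*

Optimal control problems with mixed state-control constraints and endpoint constraints are studied. The weak maximum principle is first proved under a uniform relaxed constant rank condition, which lets the rank vary with time and does not require an equality constraint. The principle is then put in normal form at processes that may be abnormal. This needs three further assumptions: the dynamics is continuously differentiable; the control and endpoint sets are convex; and the endpoint map has locally constant corank $d$ once the hidden equalities of the linearized problem are imposed. The cost multiplier is then one, and the sign conditions hold lexicographically, after at most $d$ abnormal multipliers. The bound $d$ is attained. For affine dynamics and constraints the corank assumption is automatic, and if the cost is convex the conditions are also sufficient.

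*Keywords:* mixed constraints, weak maximum principle, constant rank, normality, facial reduction.

## 1. Introduction

A maximum principle with integrable multipliers for mixed constraints requires some regularity of those constraints. Full rank conditions are used in de Pinho & Ilchmann (2002) and Mangasarian–Fromovitz conditions in de Pinho & Rosenblueth (2008). Clarke & de Pinho (2010) unified such results through the bounded slope condition of Clarke (2005). For autonomous problems, Li & Ye (2016) combined the weak basic constraint qualification with calmness, and noted that calmness follows from several conditions of constant rank type.

Andreani *et al.* (2020) brought the constant rank condition of Janin (1984) to problems with measurable time dependence. Their main result, Theorem 4.7, concerns equality constraints whose rank does not depend on time. Their Theorem 5.1 admits some inequalities, provided that an equality is present. They left open the cases of time-varying rank and of general inequalities. More recently, Moreira & de Oliveira (2026) gave a qualification which, for smooth problems, is the weakest one turning their asymptotic maximum principle into the classical one.

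All these results allow the cost multiplier $\eta$ to vanish, whereas Janin's condition in mathematical programming gives $\eta=1$. The difference matters for redundant constraints. If the mixed constraints are redundant with the endpoint constraints, every feasible process may satisfy the maximum principle with $\eta=0$, whatever the cost (Example 5.1). Normality criteria that exclude abnormal multipliers do not apply to such problems.

This paper contains three theorems.

1. Theorem 4.1 gives the weak maximum principle, with a local Weierstrass condition, under a relaxed constant rank condition (RCRC). It contains Theorems 4.1, 4.7 and 5.1 of Andreani *et al.* (2020) and covers the two cases left open there.
2. Theorem 4.2 assumes in addition smooth dynamics and an endpoint rank condition (ERC). It gives a multiplier that is not merely an expression of redundancy among the equalities.
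3. Theorem 5.1 is the main result. It assumes RCRC, smooth dynamics, convex control and endpoint sets, and ERC for one canonical restriction of the problem. It gives $\eta=1$, with lexicographic sign conditions, although abnormal multipliers may exist.

The lexicographic form cannot be avoided, even for linear problems, and our bound on its length is exact (Example 5.2). Corollary 5.1 gives conditions under which the ordinary signs are recovered.

Several ideas are borrowed. RCRC is a uniform version of the condition of Minchenko & Stakhovski (2011), and Lemmas 3.1 and 3.2 adapt arguments of Andreani *et al.* (2012a). Theorem 4.1 then follows by the reduction to a differential inclusion of Clarke & de Pinho (2010). In finite dimensions, imposing constant rank on the hidden equalities is due to Andreani *et al.* (2012b). Andreani *et al.* (2023) related this to the facial reduction of Borwein & Wolkowicz (1981). Lexicographic orders were used for linear control systems by Olech (1966) and for non-regular convex programs by Gorokhovik (2021).

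In infinite dimensions, Bednarczuk *et al.* (2021) derive the Abadie condition from a rank theorem for countably many constraints, and Wachsmuth (2022) studies multipliers for pointwise bounds under Slater type conditions. To our knowledge, Theorems 4.2 and 5.1 are new.

Section 2 fixes the setting and Section 3 contains three lemmas. The first two theorems are proved in Section 4 and the main theorem in Section 5.

## 2. Preliminaries

### 2.1. *Notation*

Euclidean and induced norms are written $|\cdot|$. The symbols $N_C$, $\partial$ and $\operatorname{co}$ denote the limiting normal cone, the limiting subdifferential and the convex hull. For a vector $a$, we write $a\preceq0$ if $a=0$ or its first non-zero entry is negative. Relations involving $t$ hold almost everywhere in $[0,1]$. Standard facts on measurable multifunctions and selections are taken from Rockafellar & Wets (1998, Chapter 14).

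We use three facts about faces of a closed convex set in finite dimensions (Rockafellar, 1970, Section 18). Faces are closed. A face of a face is a face. The smallest face containing a point is the only face having that point in its relative interior.

### 2.2. *Problem statement*

Write $z=(x,u,v)\in\mathbb R^n\times\mathbb R^{k_u}\times\mathbb R^{k_v}$, $w=(u,v)$ and $e_z=(x(0),x(1))$. The problem is

$$
\begin{array}{ll}
\text{minimize}& l(e_z)+\int_0^1L(t,z(t))\,dt\\
\text{subject to}& \dot x(t)=f(t,z(t)),\\
& g(t,z(t))\leqslant0,\quad h(t,z(t))=0,\\
& v(t)\in V(t),\quad b(e_z)\in S\subset\mathbb R^{m_b},
\end{array}\tag{P}
$$

over $x\in W^{1,1}$ and measurable $w$. The problem of Andreani *et al.* (2020) is the case in which $L=0$ and $b$ is the identity.

Put $c=(g,h)$, with $m$ components. The inequalities are indexed by $I$ and the equalities by $J$. These sets are disjoint, and either may be empty. For $D\subset I\cup J$, $c_D$ is the corresponding subvector.

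Fix a feasible process $\bar z$ and set

$$
T_\varepsilon(t)=\{z:|z-\bar z(t)|\leqslant\varepsilon,\ v\in V(t)\},\qquad I_a(t)=\{i\in I:g_i(t,\bar z(t))=0\}.
$$

We call $\bar z$ a *weak local optimal process* if, for some $\varepsilon>0$, it minimizes the cost among the feasible processes with $z(t)\in T_\varepsilon(t)$. For functions of $(t,z)$, $\nabla$ is the derivative in $z$. A bar means evaluation at $\bar z$, as in $\nabla\bar c(t)$ and $\bar b$.

### 2.3. *Basic hypotheses*

The following are assumed throughout. Conditions in $z$ refer to a ball of fixed radius about $\bar z(t)$.

(H1) Near $e_{\bar z}$, $l$ is Lipschitz and $b$ is continuously differentiable.

(H2) $(f,L)$ is measurable in $t$ and Lipschitz in $z$ with constant $k_f(t)$. The functions $k_f$ and $L(\cdot,\bar z(\cdot))$ are integrable.

(H3) $c$ is measurable in $t$ and continuously differentiable in $z$. Moreover, $|\nabla c|\leqslant k_c$ for a constant $k_c$, and $\nabla c(t,\cdot)$ has a modulus of continuity independent of $t$.

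(H4) $V$ is measurable and has closed values.

(H5) $S$ is closed.

If $V(t)$ is closed only within the ball, we intersect it with the ball. The next hypothesis is used only where stated.

(H6) $f$ is continuously differentiable in $z$.

### 2.4. *Basic definitions*

An *equality pattern* is a measurable family of index sets with $J\subset E(t)\subset J\cup I_a(t)$. A *restriction* is a triple $\Pi=(E,V',S')$ in which $E$ is an equality pattern, $V'$ and $S'$ satisfy (H4) and (H5), and

$$
\bar v(t)\in V'(t)\subset V(t),\qquad \bar b\in S'\subset S.
$$

Problem $(\mathrm P_\Pi)$ is obtained from (P) by imposing $c_{E(t)}(t,z(t))=0$ and replacing $V,S$ by $V',S'$. Thus (P) corresponds to $\Pi_0=(J,V,S)$. Put

$$
M_\Pi(t)=\operatorname{span}(V'(t)-\bar v(t)),\qquad W_\Pi=\operatorname{span}(S'-\bar b).
$$

Let $H=p\cdot f+\lambda\cdot c-\eta L$. A tuple $\pi=(\eta,p,\lambda,\zeta,\nu)$, with $\eta\in\{0,1\}$, $p\in W^{1,1}$, $\lambda,\zeta\in L^1$ and $\nu\in\mathbb R^{m_b}$, is *stationary* if

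(M1) $(-\dot p(t),0,\zeta(t))\in\operatorname{co}\partial_zH(t,\bar z(t),p(t),\lambda(t),\eta)$;

(M2) $(p(0),-p(1))\in\eta\,\partial l(e_{\bar z})+\nabla\bar b^T\nu$;

(M3) $\lambda_i(t)\bar g_i(t)=0$ for $i\in I$.

It is a *multiplier of* $\Pi$ if, in addition,

(M4) $\lambda_i(t)\leqslant0$ for $i\notin E(t)$, $\ \zeta(t)\in\operatorname{co}N_{V'(t)}(\bar v(t))$, and $\nu\in N_{S'}(\bar b)$.

A multiplier is *normal* if $\eta=1$ and *abnormal* if $\eta=0$. An abnormal multiplier is *improper* if

$$
\lambda_i(t)=0\ \text{ for }i\notin E(t),\qquad\zeta(t)\perp M_\Pi(t),\qquad\nu\perp W_\Pi,
$$

and *proper* otherwise. Under (H6) the improper multipliers of $\Pi$ form a linear space.

A *variation* is an element $\xi=(\xi_x,\xi_u,\xi_v)$ of $X=W^{1,1}\times L^\infty\times L^\infty$. Suppose that (H6) holds, $\pi$ is stationary and $\dot\xi_x=\nabla\bar f\xi$. Integrating the derivative of $p\cdot\xi_x$ gives

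$$
\nu\cdot\nabla\bar b\,e_\xi+\int_0^1(\zeta\cdot\xi_v-\lambda\cdot\nabla\bar c\,\xi)\,dt=-\eta\Big(a_0\cdot e_\xi+\int_0^1a\cdot\xi\,dt\Big).\tag{2.1}
$$

When $\eta=1$, $a(t)\in\operatorname{co}\partial_zL(t,\bar z(t))$ and $a_0\in\partial l(e_{\bar z})$ are the subgradients determined by (M1) and (M2). When $\eta=0$, the right side is zero.

### 2.5. *Auxiliary results from the literature*

The following is a case of Clarke (2005, Theorem 3.1.1 and Corollary 3.5.3), in the form stated by Li & Ye (2016, Corollary 3.1).

**THEOREM 2.1** Let the arc $\bar y$ minimize a locally Lipschitz function $\ell(y(0),y(1))$ subject to $\dot y\in F(t,y)$ and $(y(0),y(1))\in C$. Suppose that $C$ is closed, $F$ is $\mathscr L\times\mathscr B$ measurable and $G(t)=\operatorname{Gr}F(t,\cdot)$ is closed. Suppose also that there are constants $\delta,C_0>0$ and an integrable $k\geqslant1$ such that

$$
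|\alpha|\leqslant C_0k(t)|\beta|
$$

for every proximal normal $(\alpha,\beta)$ to $G(t)$ at a point $(y,y')$ with $|y-\bar y(t)|<\delta$ and $|y'-\dot{\bar y}(t)|<\delta k(t)$. Then there are $\eta\in\{0,1\}$ and an arc $p$ such that

(i) $(\eta,p(t))\neq0$ for all $t$;

(ii) $(p(0),-p(1))\in\eta\,\partial\ell(\bar y(0),\bar y(1))+N_C(\bar y(0),\bar y(1))$;

(iii) $\dot p(t)\in\operatorname{co}\{\alpha:(\alpha,p(t))\in N_{G(t)}(\bar y(t),\dot{\bar y}(t))\}$;

(iv) $p(t)\cdot(y'-\dot{\bar y}(t))\leqslant0$ for $y'\in F(t,\bar y(t))$ with $|y'-\dot{\bar y}(t)|<\delta k(t)$.

We also use Rockafellar & Wets (1998, Theorem 6.14). If $S'$ is closed, $\bar b\in S'$, and no non-zero $\nu\in N_{S'}(\bar b)$ satisfies $\nabla\bar b^T\nu=0$, then

$$
N_{b^{-1}(S')}(e_{\bar z})\subset\nabla\bar b^TN_{S'}(\bar b).\tag{2.2}
$$

## 3. Auxiliary technical results

The first two lemmas deal with redundancy at a fixed time. The third deals with redundancy created by the dynamics.

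**DEFINITION 3.1** An equality pattern $E$ is *regular* if there are $\varepsilon,K>0$ and measurable index sets $B(t)\subset E(t)$ such that, for almost every $t$ and all $z\in T_\varepsilon(t)$:

(R1) $\{\nabla c_i(t,z)\}_{i\in B(t)}$ is a basis of $\operatorname{span}\{\nabla c_i(t,z)\}_{i\in E(t)}$;

(R2) if $D\subset\{i\notin E(t):c_i(t,z)\geqslant0\}$ and $\{\nabla c_i(t,z)\}_{i\in B(t)\cup D}$ is linearly independent, then $|\lambda|\leqslant K|\nabla_uc(t,z)^T\lambda|$ for all $\lambda$ supported in $B(t)\cup D$ with $\lambda_D\geqslant0$.

Let $\Lambda_E(t,z)$ be the convex cone of those $\lambda\in\mathbb R^m$ such that, for each $i\notin E(t)$, one has $\lambda_i\geqslant0$, with $\lambda_i=0$ if $c_i(t,z)<0$.

**LEMMA 3.1** Let $E$ be regular.

(a) For $z\in T_\varepsilon(t)$ and $\lambda\in\Lambda_E(t,z)$ there is $\lambda'\in\Lambda_E(t,z)$ with

$$
\nabla c(t,z)^T\lambda'=\nabla c(t,z)^T\lambda,\qquad|\lambda'|\leqslant K|\nabla_uc(t,z)^T\lambda|.
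$$

(b) Every multiplier of a restriction with pattern $E$ satisfies

$$
|(\dot p,\zeta)|\leqslant(1+k_cK)k_f(|p|+\eta).\tag{3.1}
$$

By changing only its component $\lambda$, one obtains a multiplier with

$$
|\lambda|\leqslant Kk_f(|p|+\eta).\tag{3.2}
$$

*Proof.* (a) By (R1), $\nabla c^T\lambda$ is a linear combination of the gradients indexed by $B(t)$, plus a positive combination of those indexed by some $D\subset\{i\notin E(t):c_i\geqslant0\}$. Take $D$ minimal. A linear dependence among the gradients indexed by $B(t)\cup D$ would involve an index of $D$, and adding a suitable multiple of it would reduce $D$. Hence (R2) applies.

(b) By (M1), $(-\dot p,0,\zeta)=a+\nabla\bar c^T\lambda$ with $|a|\leqslant k_f(|p|+\eta)$. In particular $|\nabla_u\bar c^T\lambda|\leqslant|a|$. Apply (a) to $-\lambda(t)\in\Lambda_E(t,\bar z(t))$ and take a measurable selection. This gives (3.2), and (3.1) follows. □

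**LEMMA 3.2** Let $(E,V',S')$ be a restriction with $E$ regular, and put

$$
\Omega(t)=\{z\in T_\varepsilon(t):v\in V'(t),\ c_{E(t)}(t,z)=0,\ g(t,z)\leqslant0\}.
$$

If $z\in\Omega(t)$, $|z-\bar z(t)|<\varepsilon$ and $\chi\in N_{\Omega(t)}(z)$, then

$$
\chi=\nabla c(t,z)^T\lambda+(0,0,\zeta)
$$

for some $\lambda\in\Lambda_E(t,z)$ and $\zeta\in N_{V'(t)}(v)$ with $|\lambda|\leqslant K|\chi_u|$.

*Proof.* We omit $t$. Suppose first that $\chi$ is a proximal normal. For some $\sigma>0$, $z$ is the only minimizer on $\Omega$ of $\varphi(z')=-\chi\cdot(z'-z)+\sigma|z'-z|^2$. Let $z^j$ minimize

$$
\varphi+j\sum_{i\in E}c_i^2+j\sum_{i\notin E}\max\{c_i,0\}^2
$$

on the compact set $\{z'\in T_\varepsilon:v'\in V'\}$. The minimum is at most zero. Hence each cluster point of $(z^j)$ lies in $\Omega$ and has $\varphi\leqslant0$, so $z^j\to z$. For large $j$, Fermat's rule gives

$$
\chi-2\sigma(z^j-z)=\nabla c(z^j)^T\lambda^j+(0,0,\zeta^j),
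$$

with $\lambda^j\in\Lambda_E(z^j)$ and $\zeta^j\in N_{V'}(v^j)$. By Lemma 3.1(a), we may assume $|\lambda^j|\leqslant K|\chi_u-2\sigma(u^j-u)|$. Then $(\lambda^j,\zeta^j)$ is bounded, and any cluster point gives the required representation. The same passage to the limit extends the result from proximal to limiting normals. □

Now assume (H6), and let $\Pi$ be a restriction with a regular pattern. Let $\mathcal Z_\Pi$ be the set of $z\in\bar z+X$ satisfying

$$
\dot x=f(t,z),\qquad c_{B(t)}(t,z)=0,\qquad v-\bar v\in M_\Pi(t).
$$

For $z\in\mathcal Z_\Pi$ near $\bar z$, consider the variations $\xi$ such that

$$
\dot\xi_x=\nabla f(t,z)\xi,\qquad\nabla c_{B(t)}(t,z)\xi=0,\qquad\xi_v\in M_\Pi(t),\tag{3.3}
$$

and define

$$
R_\Pi(z)=W_\Pi+\{\nabla b(e_z)e_\xi:\xi\text{ satisfies (3.3)}\},\qquad d_\Pi(z)=m_b-\dim R_\Pi(z).
$$

At $z=\bar z$, (R1) allows $B(t)$ to be replaced by $E(t)$ in (3.3). So $R_\Pi(\bar z)$ does not depend on $B$, and (2.1) shows that

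$$
\nu\perp R_\Pi(\bar z)\quad\text{for every improper multiplier of }\Pi.\tag{3.4}
$$

**DEFINITION 3.2** The *endpoint rank condition* (ERC) holds for $\Pi$ if, for some choice of $B$, one has $d_\Pi(z)=d_\Pi(\bar z)$ for all $z\in\mathcal Z_\Pi$ with $\|z-\bar z\|_\infty$ sufficiently small.

**LEMMA 3.3** Assume (H6), let the pattern of $\Pi$ be regular, and put $A=R_\Pi(\bar z)^\perp$. For $z\in\mathcal Z_\Pi$ with $\|z-\bar z\|_\infty$ small, $d_\Pi(z)\leqslant d_\Pi(\bar z)$. If ERC holds, then for such $z$

$$
b(e_z)-\bar b\in W_\Pi+A\quad\Longrightarrow\quad b(e_z)-\bar b\in W_\Pi.
$$

*Proof.* We drop the index $\Pi$. Consider the Banach spaces

$$
X_0=\{\xi\in X:\xi_v(t)\in M(t)\},\qquad Y=L^1\times\{\psi\in L^\infty:\psi_i(t)=0\text{ for }i\notin B(t)\}.
$$

For small $\xi\in X_0$ and $z=\bar z+\xi$, put $\Phi(\xi)=(\dot x-f(t,z),c_{B(t)}(t,z))\in Y$. The first component is $C^1$ by (H2), (H6) and dominated convergence. The second is $C^1$ by (H3).

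The derivative $\Phi'(0)$ has a bounded right inverse. Indeed, (R2) with $D=\emptyset$ shows that $\Gamma(t)=\nabla_u\bar c_{B(t)}$ has full row rank, and that its pseudo-inverse satisfies $|\Gamma^+|\leqslant K$. Given $(\phi,\psi)\in Y$, take

$$
\xi_v=0,\qquad\xi_u=\Gamma^+(\psi_B-\nabla_x\bar c_B\,\xi_x),
$$

and solve the linear equation $\dot\xi_x=\nabla\bar f\xi+\phi$ with $\xi_x(0)=0$.

Let $Q$ be the orthogonal projection onto $R_0=R(\bar z)\cap W^\perp$, so that $\ker Q=W+A$. Define

$$
\Psi(\xi)=\big(\Phi(\xi),\,Q(b(e_z)-\bar b)\big)\in Y\times R_0.
$$

The map $\xi\mapsto Q\nabla\bar b\,e_\xi$ sends $\ker\Phi'(0)$ onto $R_0$. Hence $\Psi'(0)$ has a bounded right inverse, and $\Psi'(\xi)$ is onto for small $\xi$. On $\mathcal Z$, closeness in $L^\infty$ implies closeness in $X$, by (H2). Therefore $QR(z)=R_0$ for $z\in\mathcal Z$ near $\bar z$. Since $W\subset R(z)\cap\ker Q$, we get $\dim R(z)\geqslant\dim R(\bar z)$. Under ERC the dimensions agree, and so

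$$
R(z)\cap\ker Q=W.\tag{3.5}
$$

By the implicit function theorem, $\Psi^{-1}(0)$ is, near zero, a $C^1$ graph over a ball of $\ker\Psi'(0)$. Suppose that $z\in\mathcal Z$ is near $\bar z$ and $b(e_z)-\bar b\in\ker Q$. Then $\bar z$ and $z$ are joined by a $C^1$ path $z_s$, close to $\bar z$, with $\Psi(z_s-\bar z)=0$. The derivative of $b(e_{z_s})$ lies in $R(z_s)\cap\ker Q$, which is $W$ by (3.5). Integration in $s$ completes the proof. □

**REMARK 3.1** By Lemma 3.3, ERC holds in the controllable case $d_\Pi(\bar z)=0$. It also holds whenever $f$, $c$ and $b$ are affine.

In particular, ERC holds for the *linearization* of $(\mathrm P_\Pi)$, defined as follows. Its dynamics is $\nabla\bar f\xi$. Its constraint functions are $\nabla\bar c_i\cdot\xi$ for $i\in J\cup I_a(t)$ and $-1$ otherwise, with pattern $E$. Its remaining constraints are $\bar v+\xi_v\in V'(t)$ and $\bar b+\nabla\bar b\,e_\xi\in S'$. At $\xi=0$ it has the same abnormal multipliers as $\Pi$, and $E$ remains regular for it.

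## 4. Problems with mixed equality and inequality constraints

### 4.1. *The case of Lipschitz dynamics*

**DEFINITION 4.1** The *relaxed constant rank condition* (RCRC) holds at $\bar z$ if there are $\varepsilon,\kappa>0$ such that, for almost every $t$ and every $D$ with $J\subset D\subset J\cup\{i\in I:\bar g_i(t)\geqslant-\kappa\}$:

(i) $\operatorname{rank}\nabla c_D(t,z)\leqslant\operatorname{rank}\nabla_u\bar c_D(t)$ for all $z\in T_\varepsilon(t)$;

(ii) the non-zero singular values of $\nabla_u\bar c_D(t)$ are at least $\kappa$.

**PROPOSITION 4.1** Under RCRC, every equality pattern is regular. Moreover, under the basic hypotheses of Andreani *et al.* (2020), each of the conditions in their Definitions 4.1, 4.2 and 5.1 implies RCRC.

*Proof.* Let $r=\operatorname{rank}\nabla_u\bar c_{E(t)}(t)$. By the Cauchy–Binet formula and (ii), the Gram determinants of the $r$-row submatrices add up to at least $\kappa^{2r}$. Let $B(t)$ be the first index set, in a fixed order, with the largest Gram determinant. This choice is measurable. Since $|\nabla c|\leqslant k_c$, the singular values of $\nabla_u\bar c_{B(t)}$ have a positive lower bound independent of $t$. For small $\varepsilon$, (H3) and (i) give (R1).

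Let $z$ and $D$ be as in (R2), with $k_c\varepsilon\leqslant\kappa$. Then $\bar g_i\geqslant-\kappa$ on $D$, so RCRC applies to $E\cup D$. By (i), $\nabla_u\bar c_{E\cup D}$ has rank at least $|B\cup D|$. By the choice of $B$,

$$
\nabla_u\bar c_{E\cup D}=C\,\nabla_u\bar c_{B\cup D},\qquad|C|\leqslant C_1,
$$

with $C_1$ independent of $t$ and $\varepsilon$. Hence $\nabla_u\bar c_{B\cup D}$ has full row rank and the same kernel as $\nabla_u\bar c_{E\cup D}$. Its singular values are therefore at least $\kappa/C_1$. For small $\varepsilon$, (H3) gives (R2).

We turn to the second assertion. For linear constraints, their Definition 4.1 states exactly (i) and (ii). Their Definition 4.2 is a case of their Definition 5.1 with no inequalities, so it suffices to treat the latter.

That definition provides $J_1(t)\subset I_a(t)$, $J_2(t)\subset J$ and a bounded matrix whose Gram determinant is bounded away from zero. Its rows are indexed by $D_0=(I\setminus I_a)\cup J_1\cup J_2$. It consists of $\nabla_u\bar c_{D_0}$ and a second block with diagonal entries $-\bar g_i$. Choose $\kappa$ so that its singular values are at least $2\kappa$.

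Given $D$ as in Definition 4.1, put $D'=D\cap D_0$. On these rows the second block has norm at most $\kappa$. So $\nabla_u\bar c_{D'}$ has full row rank, with singular values at least $\kappa$. Their rank assumption places the gradients indexed by $D\setminus D'$ in the span of those indexed by $J_2\subset D'$, throughout a small tube. This gives (i) and (ii). □

**REMARK 4.1** The pattern $J$ is also regular under the uniform Mangasarian–Fromovitz condition. This requires $|\lambda|\leqslant K|\nabla_u\bar c^T\lambda|$ whenever $\lambda_I\geqslant0$ and $\lambda_i=0$ for $\bar g_i<-\kappa$. Take $B=J$ and use (H3).

**THEOREM 4.1** Let $\Pi=(E,V',S')$ be a restriction with $E$ regular, and let $\bar z$ be a weak local optimal process of $(\mathrm P_\Pi)$. Assume (H1)–(H5). Then $\Pi$ has a multiplier such that

(i) $\eta+|\nu|>0$;

(ii) $|\lambda(t)|\leqslant Kk_f(t)(|p(t)|+\eta)$, where $\eta$ may be omitted if $L=0$;

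(iii) for some $\delta'>0$ and almost every $t$, $\bar w(t)$ maximizes $p(t)\cdot f(t,\bar x(t),w)-\eta L(t,\bar x(t),w)$ over those $w$ with $|w-\bar w(t)|<\delta'$ that satisfy the mixed and control constraints of $(\mathrm P_\Pi)$ at $(t,\bar x(t))$.

In particular, this applies to (P) under RCRC.

*Proof.* Add a state $x_0$ with $\dot x_0=L$ and free endpoints, and replace the integral by $x_0(1)-x_0(0)$. Its costate will be the constant $-\eta$. We may thus assume $L=0$.

If some non-zero $\nu\in N_{S'}(\bar b)$ satisfies $\nabla\bar b^T\nu=0$, then $(0,0,0,0,\nu)$ has the stated properties. We may therefore assume (2.2).

Take $\varepsilon$ small enough for both optimality and regularity, and put $k=1+k_f$. Introduce a further state $y\in\mathbb R^{k_u+k_v}$, with free endpoints, and the differential inclusion whose graph is

$$
G(t)=\{(x,y,f(t,z),k(t)(w-\bar w(t))):z=(x,w)\in\Omega(t),\ y\in\mathbb R^{k_u+k_v}\}.
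$$

The multifunction $G$ is measurable and has closed values. Each trajectory determines the measurable control $w=\bar w+\dot y/k$. Hence $(\bar x,0)$ minimizes $l$ among the trajectories whose $x$-endpoints are near $e_{\bar z}$ and lie in $b^{-1}(S')$.

Let $(\alpha,\alpha',\beta,\beta')$ be a proximal normal to $G(t)$ at a point corresponding to $z$, where $|z-\bar z(t)|<\varepsilon$. Then $\alpha'=0$. Since $f$ is Lipschitz, there is $\sigma>0$ such that $z$ minimizes on $\Omega(t)$ the function

$$
z'\mapsto-\alpha\cdot x'-\beta\cdot f(t,z')-k\beta'\cdot w'+\sigma|z'-z|^2.
$$

Consequently

$$
\alpha'=0,\qquad(\alpha,k\beta')\in\partial_z(-\beta\cdot f)(t,z)+N_{\Omega(t)}(z).\tag{4.1}
$$

By passage to the limit, (4.1) also holds for limiting normals. Write $(\alpha,k\beta')=a+\chi$ accordingly. Then $|a|\leqslant k_f|\beta|$, and Lemma 3.2 gives

$$
|\chi_x|\leqslant k_cK|\chi_u|\leqslant k_cKk(|\beta|+|\beta'|).
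$$

Thus Theorem 2.1 applies with $\delta=\varepsilon/2$.

The costate of $y$ is constant by (4.1), and zero by transversality. Let $p$ be the costate of $x$. Transversality and (2.2) give (M2) with $\nu\in N_{S'}(\bar b)$. If $\eta=0$ and $\nu=0$, then $p(0)=0$, contrary to Theorem 2.1(i). This proves (i). Theorem 2.1(iv) gives (iii) with $\delta'=\delta/2$.

By (4.1) and Lemma 3.2, each $\alpha$ in the Euler inclusion satisfies

$$
(\alpha,0,0)\in\partial_z(-p\cdot f)(t,\bar z(t))+\nabla\bar c^T\lambda'+(0,0,\zeta')
$$

for some $\lambda'\in\Lambda_E(t,\bar z(t))$ and $\zeta'\in N_{V'(t)}(\bar v(t))$ with

$$
|\lambda'|\leqslant Kk_f|p|,\qquad|\zeta'|\leqslant(1+k_cK)k_f|p|.
$$

Take convex combinations, change the sign of $\lambda'$, and use $\operatorname{co}\partial(-\varphi)=-\operatorname{co}\partial\varphi$ for Lipschitz $\varphi$. This gives (M1), (M3), (M4) and (ii) at almost every $t$. A measurable selection provides $\lambda$ and $\zeta$, which are integrable by the bounds. □

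When $b$ is the identity, (i) and (M2) give $\eta+\|p\|_\infty>0$. By Proposition 4.1, the three maximum principles of Andreani *et al.* (2020) follow.

**EXAMPLE 4.1** Let $J=\emptyset$ and $g_1=u_1-xu_2$. Let $g_2=1-\exp(g_1)$ for $t\leqslant1/2$ and $g_2=-u_2$ for $t>1/2$. At $\bar z=0$, RCRC holds with $\kappa=1$. There is no equality constraint, the rank changes from one to two, and the Mangasarian–Fromovitz condition fails on $[0,1/2]$.

### 4.2. *The case of smooth dynamics*

Theorem 4.1 may be satisfied by an improper multiplier, which only records that some equalities are redundant. Under ERC a better multiplier exists.

**THEOREM 4.2** In addition to the hypotheses of Theorem 4.1, assume (H6) and ERC for $\Pi$. Then the multiplier in Theorem 4.1 can be chosen either normal or proper abnormal. In particular, it can be chosen normal if $I=\emptyset$ and the sets $V'(t)$ and $S'$ are affine.

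*Proof.* Let $A=R_\Pi(\bar z)^\perp$. Since $S'-\bar b\subset W_\Pi$ and $W_\Pi\perp A$, the set $S'+A$ is closed. The product rule for normal cones gives

$$
N_{S'+A}(\bar b)=N_{S'}(\bar b)\cap R_\Pi(\bar z).
$$

Replace $S'$ by $S'+A$ in $(\mathrm P_\Pi)$. A feasible process $z$ of the new problem close to $\bar z$ belongs to $\mathcal Z_\Pi$ and satisfies $b(e_z)-\bar b\in W_\Pi+A$. By Lemma 3.3, the component of this vector in $A$ vanishes, so $b(e_z)\in S'$. Hence $\bar z$ is a weak local optimal process of the new problem.

Applied to that problem, Theorem 4.1 gives a multiplier of $\Pi$ with $\nu\in R_\Pi(\bar z)$ and $\eta+|\nu|>0$. If it were improper, (3.4) would force $\nu=0$, a contradiction. In the special case mentioned, every abnormal multiplier is improper. □

ERC cannot be dropped. For the problem of minimizing $\int_0^1u\,dt$ subject to $\dot x=u^2$ and $x(0)=x(1)=0$, (M1) forces $\eta=0$. For equality constraints, ERC is in fact necessary if normal multipliers are to be bounded by the gradient of the cost, uniformly near $\bar z$.

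**PROPOSITION 4.2** Assume (H6). Let $I=\emptyset$, $V(t)=\mathbb R^{k_v}$ and $S=\{\bar b\}$, and let $J$ be regular. If ERC fails for $\Pi_0$, there are processes $z^j$ with $\|z^j-\bar z\|_\infty\to0$ and costs $(l_j,L_j)$, of class $C^1$ in the state and control, such that

(i) $z^j$ is optimal for (P) with this cost and with $S=\{b(e_{z^j})\}$;

(ii) $|\nabla l_j(e_{z^j})|+\int_0^1|\nabla L_j(t,z^j)|\,dt\to0$;

(iii) every normal multiplier of that problem at $z^j$ has $|\nu|\geqslant1$.

*Proof.* By Lemma 3.3 there are $z^j\to\bar z$ in $\mathcal Z_{\Pi_0}$ with $\dim R(z^j)>\dim R(\bar z)$. As in that lemma, for large $j$ a $C^1$ path in $\mathcal Z_{\Pi_0}$, close to $\bar z$, joins $\bar z$ to $z^j$. By (R1), $h$ has zero derivative along the path, so $h(t,z^j)=0$. Choose unit vectors $\nu^j\in R(z^j)\cap R(\bar z)^\perp$.

Every $\nu\in R(\bar z)^\perp$ is the last component of an abnormal multiplier at $\bar z$. To see this, apply Theorem 4.1 to the linearization with free endpoints and cost $\nu\cdot\nabla\bar b\,e_\xi$, which vanishes on all its feasible variations. Choosing these multipliers linearly in $\nu$, we obtain $(0,p^j,\lambda^j,0,\nu^j)$ with $|p^j|\leqslant C$ and $|\lambda^j|\leqslant Ck_f$. Put

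$$
L_j=\dot p^j\cdot x+p^j\cdot f+\lambda^j\cdot h,\qquad l_j(x_0,x_1)=p^j(0)\cdot x_0-p^j(1)\cdot x_1-\nu^j\cdot b(x_0,x_1).
$$

On processes with $h=0$ the cost equals $-\nu^j\cdot b(e_z)$, which gives (i). The gradients of $L_j$ and $l_j$ vanish at $\bar z$, so (ii) follows by dominated convergence.

If $(1,p,\lambda,0,\nu)$ is a multiplier at $z^j$, then $(0,p-p^j,\lambda-\lambda^j,0,\nu-\nu^j)$ is an improper multiplier there. By (3.4) at $z^j$, $\nu-\nu^j\perp R(z^j)$. Thus $\nu\cdot\nu^j=1$, which gives (iii). □

## 5. Problems with hidden equality constraints

It remains to remove the proper abnormal multipliers. In this section (H6) holds, and $V(t)$ and $S$ are convex. The functions $f$, $c$ and $b$ may be non-linear, and the cost may be non-smooth and non-convex.

### 5.1. *The non-linear case*

Let $\mathcal L$ be the closed convex set of variations $\xi\in X$ such that

$$
\begin{gathered}
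\dot\xi_x=\nabla\bar f\xi,\qquad\nabla\bar h\,\xi=0,\qquad\nabla\bar g_i\cdot\xi\leqslant0\ \ (i\in I_a(t)),\\
\bar v+\xi_v\in V(t),\qquad\bar b+\nabla\bar b\,e_\xi\in S.
\end{gathered}
$$

We say that $\xi\in\mathcal L$ *respects* a restriction $(E,V',S')$ if

$$
\nabla\bar c_{E(t)}\xi=0,\qquad\bar v+\xi_v\in V'(t),\qquad\bar b+\nabla\bar b\,e_\xi\in S'.
$$

**LEMMA 5.1** There is $\xi^*\in\mathcal L$ with the following property. Put

$$
v^*=\bar v+\xi^*_v,\qquad s^*=\bar b+\nabla\bar b\,e_{\xi^*},\qquad E_*(t)=\{i\in J\cup I_a(t):\nabla\bar c_i(t)\cdot\xi^*(t)=0\}.
$$

Let $V_*(t)$ and $S_*$ be the smallest faces of $V(t)$ and $S$ containing $v^*(t)$ and $s^*$. Then $\Pi_*=(E_*,V_*,S_*)$ is a restriction respected by every $\xi\in\mathcal L$. Up to null sets, $\Pi_*$ does not depend on the choice of such a $\xi^*$.

*Proof.* Take a sequence $(\xi^j)$ dense in $\mathcal L$ for the separable norm $\|\xi_x\|_\infty+\|(\xi_u,\xi_v)\|_1$. Choose $\theta_j>0$ with $\sum\theta_j=1$ and $\sum\theta_j\|\xi^j\|_X<\infty$, and put $\xi^*=\sum\theta_j\xi^j$.

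For each $j$, $\xi^*=\theta_j\xi^j+(1-\theta_j)\xi'$ with $\xi'\in\mathcal L$. Hence $\xi^j$ respects $\Pi_*$. Each $\xi\in\mathcal L$ is a limit of terms of the sequence, almost everywhere and at the endpoints. Since faces are closed, $\xi$ respects $\Pi_*$.

Taking $\xi=0$ gives $\bar v(t)\in V_*(t)$ and $\bar b\in S_*$. The multifunction $V_*$ is measurable, because $V_*(t)$ consists of the $v\in V(t)$ such that $v^*(t)+(v^*(t)-v)/j\in V(t)$ for some $j\in\mathbb N$. Finally, two choices of $\xi^*$ respect each other's restrictions, so these coincide. □

The indices in $E_*(t)\setminus J$ are the *hidden equalities*. They may be forced by the dynamics and the endpoint constraints, even when the mixed constraints have full rank.

**THEOREM 5.1** Let $\bar z$ be a weak local optimal process of (P). Assume (H1)–(H6), that $V(t)$ and $S$ are convex, and that

(a) every equality pattern contained in $E_*$ is regular, as is the case under RCRC;

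(b) ERC holds for $\Pi_*$.

Let $d=d_{\Pi_*}(\bar z)$. Then there are an integer $q$ with $0\leqslant q\leqslant d$ and tuples $\pi^j=(\eta^j,p^j,\lambda^j,\zeta^j,\nu^j)$, $j=1,\dots,q+1$, each satisfying (M1)–(M3), such that, for almost every $t$,

(i) $\eta^1=\dots=\eta^q=0$ and $\eta^{q+1}=1$;

(ii) $(\lambda^1_i(t),\dots,\lambda^{q+1}_i(t))\preceq0$ for all $i\in I$;

(iii) $\big(\zeta^1(t)\cdot(v-\bar v(t)),\dots,\zeta^{q+1}(t)\cdot(v-\bar v(t))\big)\preceq0$ for all $v\in V(t)$;

(iv) $\big(\nu^1\cdot(s-\bar b),\dots,\nu^{q+1}\cdot(s-\bar b)\big)\preceq0$ for all $s\in S$.

*Proof.* We reach $\Pi_*$ by a finite chain of abnormal multipliers and then apply Theorem 4.2.

*Step 1: construction of the chain.* Start from $\Pi_0$. Suppose that $\Pi_{j-1}=(E_{j-1},V_{j-1},S_{j-1})$ has been defined, with $V_{j-1}(t)$ and $S_{j-1}$ faces of $V(t)$ and $S$. If $\Pi_{j-1}$ has no proper abnormal multiplier, stop. Otherwise let $\pi^j$ be one.

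Among the abnormal multipliers of $\Pi_{j-1}$ with the same $(p^j,\zeta^j,\nu^j)$, choose $\lambda^j$ to maximize

$$
\int_0^1\#\{i\notin E_{j-1}(t):\lambda_i(t)\neq0\}\,dt.\tag{5.1}
$$

The maximum is attained. Indeed, combine a maximizing sequence in an $L^1$-convergent series with positive weights of sum one. The components counted in (5.1) are non-positive, so they cannot cancel. The multiplier so chosen is still proper. Define $\Pi_j$ by

$$
\begin{aligned}
E_j(t)&=E_{j-1}(t)\cup\{i:\lambda^j_i(t)\neq0\},\\
V_j(t)&=\{v\in V_{j-1}(t):\zeta^j(t)\cdot(v-\bar v(t))=0\},\\
S_j&=\{s\in S_{j-1}:\nu^j\cdot(s-\bar b)=0\}.
\end{aligned}\tag{5.2}
$$

This is a restriction, and its sets are again faces.

Every $\xi\in\mathcal L$ respects every $\Pi_j$. Indeed, if $\xi$ respects $\Pi_{j-1}$, the terms

$$
\nu^j\cdot\nabla\bar b\,e_\xi,\qquad\zeta^j\cdot\xi_v,\qquad-\lambda^j_i\,\nabla\bar c_i\cdot\xi\tag{5.3}
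$$

are non-positive. By (2.1) they all vanish, so $\xi$ respects $\Pi_j$. Taking $\xi=\xi^*$ gives

$$
E_j(t)\subset E_*(t),\qquad V_*(t)\subset V_j(t),\qquad S_*\subset S_j.\tag{5.4}
$$

In particular, each $E_j$ is regular.

*Step 2: the chain has at most $d+1$ terms.* Let $A_j$ be the linear space of the $\nu$-components of the improper multipliers of $\Pi_j$. By (5.2), (5.4) and (3.4),

$$
A_{j-1}\subset A_j\subset R_{\Pi_*}(\bar z)^\perp,\qquad\nu^j\in A_j.
$$

Suppose that $\nu^j\in A_{j-1}$. Subtract from $\pi^j$ an improper multiplier of $\Pi_{j-1}$ with the same last component. The difference is a proper abnormal multiplier of $\Pi_{j-1}$ with $\nu=0$. By (M2), its costate vanishes at $t=0$. By (3.1) and Gronwall's inequality, it has the form

$$
(0,0,\gamma,0,0),\qquad\nabla\bar c^T\gamma=0.\tag{5.5}
$$

Outside $E_{j-1}(t)$, the components of $\gamma$ equal those of $\lambda^j$. They are non-positive, and not all zero almost everywhere.

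This is impossible for $j\geqslant2$. Choose a measurable $\tau(t)\in(0,1]$ such that

$$
\tau|\gamma_i|\leqslant|\lambda^{j-1}_i|/2\quad\text{for }i\in E_{j-1}(t)\setminus E_{j-2}(t).
$$

Replacing $\lambda^{j-1}$ by $\lambda^{j-1}+\tau\gamma$ would give a multiplier of $\Pi_{j-2}$ with a larger value of the integral maximized in Step 1.

Thus $\dim A_j>\dim A_{j-1}$ for $j\geqslant2$. Since $\dim A_j\leqslant d$, the construction stops at some $\Pi_q$ with $q\leqslant d+1$. If $q=d+1$, then $\nu^1\in A_0$. In that case $\pi^1$ may be replaced by (5.5) without changing $\Pi_1$.

*Step 3: $\Pi_q=\Pi_*$.* Put $\omega_i(t)=1$ for $i\in E_*(t)\setminus E_q(t)$, and $\omega_i(t)=0$ otherwise.

Where $v^*(t)$ is not in the relative interior of $V_q(t)$, select measurably a unit vector $\chi(t)\in M_{\Pi_q}(t)$ normal to $V_q(t)$ at $v^*(t)$. Elsewhere put $\chi(t)=0$. The set

$$
\{v\in V_q(t):\chi(t)\cdot(v-v^*(t))=0\}
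$$

is a face of $V(t)$ containing $v^*(t)$. So it contains $V_*(t)$, and in particular $\bar v(t)$. Hence $\chi(t)\in N_{V_q(t)}(\bar v(t))$, and $\chi\cdot\xi_v=0$ for all $\xi\in\mathcal L$. Define $\chi_0\in W_{\Pi_q}$ in the same way from $s^*$ and $S_q$.

By Lemma 5.1, the functional

$$
\chi_0\cdot\nabla\bar b\,e_\xi+\int_0^1(\omega\cdot\nabla\bar c\,\xi+\chi\cdot\xi_v)\,dt
$$

vanishes on $\mathcal L$. With this cost, $\xi=0$ is a weak local optimal process of the linearization of $(\mathrm P_{\Pi_q})$. That problem has no proper abnormal multiplier. By Remark 3.1 and Theorem 4.2, it has a normal multiplier $(1,p,\lambda,\zeta,\nu)$. Writing out (M1) and (M2) shows that

$$
(0,\,p,\,\lambda-\omega,\,\zeta+\chi,\,\nu+\chi_0)
$$

is an abnormal multiplier of $\Pi_q$. It must therefore be improper.

Since $\lambda_i\leqslant0$ outside $E_q(t)$, this forces $\omega=0$, so $E_q=E_*$. Next, $\zeta$ and $\chi$ are both normal to $V_q(t)$ at $\bar v(t)$, and their sum is orthogonal to $V_q(t)-\bar v(t)$. Hence each is orthogonal to that set. As $\chi\in M_{\Pi_q}$, we get $\chi=0$. Thus $v^*(t)$ lies in the relative interior of the face $V_q(t)$, which means $V_q(t)=V_*(t)$. Likewise $S_q=S_*$.

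*Step 4: the normal multiplier.* The process $\bar z$ is a weak local optimal process of $(\mathrm P_{\Pi_*})$, and $\Pi_*=\Pi_q$ has no proper abnormal multiplier. By (b) and Theorem 4.2, $\Pi_q$ has a normal multiplier $\pi^{q+1}$.

If the first $j-1$ entries in (ii) vanish, then $i\notin E_{j-1}(t)$, so $\lambda^j_i(t)\leqslant0$. If the first $j-1$ entries in (iii) vanish, then $v\in V_{j-1}(t)$, so the next entry is non-positive. The same argument proves (iv). This completes the proof when $q\leqslant d$.

*Step 5: removal of one term when $q=d+1$.* Now $\pi^1$ has the form (5.5), and we absorb it into $\pi^2$. Choose a measurable $\tau(t)\geqslant0$ so large that $\hat\lambda=\lambda^2+\tau\gamma$ is negative on $E_1(t)\setminus J$. Then

$$
-\hat\lambda(t)\in\Lambda_J(t,\bar z(t)),\qquad\nabla\bar c^T\hat\lambda=\nabla\bar c^T\lambda^2.\tag{5.6}
$$

The function $\hat\lambda$ need not be integrable. However, Lemma 3.1(a) and a measurable selection give an integrable $\lambda'$ satisfying the same two relations. Put

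$$
\lambda''=(1-\sigma)\lambda'+\sigma\hat\lambda,\qquad\sigma=(1+|\hat\lambda|)^{-1}.
$$

This function is integrable and satisfies (5.6). For $i\in I$, $\lambda''_i$ is non-positive, and it is negative wherever $(\gamma_i,\lambda^2_i)\neq0$. Replace $\lambda^2$ by $\lambda''$ and delete $\pi^1$. The remaining $d+1$ tuples satisfy (M1)–(M3) and (i)–(iv). □

**REMARK 5.1** Conditions (i)–(iv) exclude first order descent along $\mathcal L$. For $\xi\in\mathcal L$, each term in (5.3), viewed as a vector indexed by $j$, is $\preceq0$. By induction and (2.1), these terms vanish for $j\leqslant q$. They are then non-positive for $j=q+1$, and (2.1) gives

$$
a_0\cdot e_\xi+\int_0^1a\cdot\xi\,dt\geqslant0\quad\text{for all }\xi\in\mathcal L,\tag{5.7}
$$

where $a_0$ and $a$ are the subgradients of the cost associated with $\pi^{q+1}$.

The chain can be replaced by a single multiplier when one abnormal multiplier is sufficiently negative on all the hidden equalities.

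**COROLLARY 5.1** In addition to the hypotheses of Theorem 5.1, suppose that $V_*=V$, and that $S$ is polyhedral or $S_*=S$. Suppose also that $\Pi_0$ has an abnormal multiplier $\pi^0$, possibly zero, with

$$
\lambda^0_i(t)\leqslant-k_f(t)\quad\text{for }i\in E_*(t)\setminus J.\tag{5.8}
$$

Then (P) has a normal multiplier, that is, (M1)–(M4) hold for $\Pi_0$ with $\eta=1$.

*Proof.* Take the tuples obtained in Step 4. The first $q$ are improper multipliers of $\Pi_*$. Hence, for $T>0$,

$$
\pi=\pi^{q+1}+\sum_{j=1}^qT^{q+1-j}\pi^j
$$

is a normal multiplier of $\Pi_*$. If $S_*=S$, its last component lies in $N_S(\bar b)$. If $S$ is polyhedral, the same holds for large $T$, by (iv) applied to finitely many generators of the cone generated by $S-\bar b$.

Modify $\lambda$ so that (3.2) holds, and add $K(\|p\|_\infty+1)\pi^0$. By (5.8), all the components $\lambda_i$, $i\in I$, are now non-positive. □

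**EXAMPLE 5.1** Let $x_0,x_1$ be unit vectors in $\mathbb R^n$, $n\geqslant2$, and consider the constraints

$$
\dot x=u,\qquad x\cdot u\leqslant0,\qquad x(0)=x_0,\quad x(1)=x_1.
$$

Let $\bar z$ be feasible with $\bar u$ bounded. Since $|\bar x|$ cannot increase, $|\bar x|=1$ and $\bar x\cdot\bar u=0$. RCRC holds because $\nabla_u\bar g=\bar x$.

The choice $p=\bar x$, $\lambda=-1$, $\nu=(x_0,-x_1)$ is an abnormal multiplier, and it satisfies the global Weierstrass condition. So a maximum principle with the non-triviality condition $\eta+\|p\|_\infty>0$ excludes no such process, for any cost.

By (2.1), the inequality is a hidden equality. Along any nearby solution of $\dot x=u$, $x\cdot u=0$, system (3.3) says that $\xi_x$ is Lipschitz and $x\cdot\xi_x$ is constant. Therefore

$$
R_{\Pi_*}(z)=\{(y_0,y_1):x(0)\cdot y_0=x(1)\cdot y_1\},
$$

and ERC holds with $d=1$. If $k_f$ is bounded, a multiple of the abnormal multiplier satisfies (5.8). Corollary 5.1 then gives $\eta=1$ whenever $\bar z$ is a weak local optimal process. For $L=|u|^2/2$, (M1) reads $\bar u=p+\lambda\bar x$ and $\dot p=-\lambda\bar u$. Hence $\lambda=-p\cdot\bar x$ and $\ddot{\bar x}=\dot\lambda\bar x$, which is the geodesic equation of the sphere.

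### 5.2. *The linear case*

For affine data no assumption on the endpoint map is needed.

**COROLLARY 5.2** Assume (H1)–(H5) and RCRC at the feasible process $\bar z$. Let $f(t,\cdot)$, $c(t,\cdot)$ and $b$ be affine, and let $V(t)$ and $S$ be convex.

(a) If $\bar z$ is a weak local optimal process, the conclusion of Theorem 5.1 holds. The converse is true if $l$ and $L(t,\cdot)$ are convex.

(b) Suppose that $V_*=V$, and that $S$ is polyhedral or $S_*=S$. Consider all costs satisfying (H1) and (H2), with $k_f$ replaced by a constant multiple of itself, for which $\bar z$ is a weak local optimal process. A normal multiplier of (P) exists for every such cost if and only if some abnormal multiplier of $\Pi_0$ satisfies (5.8).

*Proof.* ERC holds by Remark 3.1. Theorem 5.1 gives necessity in (a), and Corollary 5.1 gives sufficiency in (b).

For every feasible $z$ in a tube about $\bar z$, we have $z-\bar z\in\mathcal L$. So (5.7) and the subgradient inequality give the converse in (a).

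For necessity in (b), take $l=0$ and $L=k_f(t)\sum_{i\in E_*(t)\setminus J}g_i$. By Lemma 5.1, this cost vanishes on all feasible processes in the tube, so $\bar z$ is optimal there. Take a normal multiplier, subtract $k_f$ from $\lambda_i$ for $i\in E_*(t)\setminus J$, and set $\eta=0$. The result is an abnormal multiplier satisfying (5.8). □

**EXAMPLE 5.2** The bound $q\leqslant d$ is attained for every $d\geqslant1$. With $x,u\in\mathbb R^d$ and the convention $u_0=0$, consider

$$
\begin{array}{ll}
\text{minimize}&-\int_0^1u_d\,dt\\
\text{subject to}&\dot x_i=tu_i-u_{i-1},\quad-u_i\leqslant0,\quad i=1,\dots,d,\\
&x(0)=x(1)=0.
\end{array}
$$

The constraints force $u_1=0$, then $u_2=0$, and so on. Thus $\bar z=0$ is the only feasible process, RCRC holds and $E_*=I$. Also $R_{\Pi_*}(\bar z)=\{(y,y):y\in\mathbb R^d\}$, which has codimension $d$.

In a stationary tuple $p$ is constant. Writing $p_{d+1}=-\eta$, we have

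$$
\lambda_i(t)=tp_i-p_{i+1},\qquad i=1,\dots,d.
$$

Consider any family of stationary tuples satisfying Theorem 5.1(ii). We claim that, for $j\leqslant d$, the $j$th tuple has $p_{j+1}=\dots=p_{d+1}=0$. By induction, the earlier tuples have $\lambda_i=0$ for $i\geqslant j$. Hence the $j$th tuple has $\lambda_i\leqslant0$ for $i\geqslant j$. Letting $t\to0$ and $t\to1$ gives

$$
0\leqslant p_{j+1}\leqslant\dots\leqslant p_{d+1}=-\eta\leqslant0,
$$

which proves the claim. The first $d$ tuples are therefore abnormal. In particular, no normal multiplier with the ordinary signs exists, although the problem is linear and its mixed constraints have full rank.

## 6. Concluding remarks

Constant rank plays two roles in this paper. At each time, RCRC provides integrable multipliers for the mixed constraints. Along the trajectory, ERC removes redundant endpoint equations. With smooth dynamics and convex control and endpoint sets, the two together give a normal form of the weak maximum principle. Example 5.2 shows why its signs, unlike those in Janin's finite-dimensional setting, must in general be read lexicographically.

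Andreani *et al.* (2020) conjectured that a weaker qualification of constant rank type exists, and Theorem 4.1 confirms this. However, their motivating Example 6.1 cannot be covered by any condition on the mixed constraints alone. Its constraints force $u_1=0$, so every feasible process is optimal if the dynamics is changed to $\dot x=-u_1$. The maximum principle then gives $p=-\eta$ and $\lambda_1=\eta$, and $\lambda_1\leqslant0$ forces $\eta=0$ and $p=0$.

Lemma 3.3 uses the differentiability of the dynamics. Whether Theorems 4.2 and 5.1 have counterparts for merely Lipschitz dynamics is not settled here.

## References

Andreani, R., de Oliveira, V. A., Pereira, J. T. & Silva, G. N. (2020) A weak maximum principle for optimal control problems with mixed constraints under a constant rank condition. *IMA J. Math. Control Inform.*, **37**, 1021–1047.

Andreani, R., Haeser, G., Mito, L. M. & Ramírez, H. (2023) A minimal face constant rank constraint qualification for reducible conic programming. Preprint.

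Andreani, R., Haeser, G., Schuverdt, M. L. & Silva, P. J. S. (2012a) A relaxed constant positive linear dependence constraint qualification and applications. *Math. Program.*, **135**, 255–273.

Andreani, R., Haeser, G., Schuverdt, M. L. & Silva, P. J. S. (2012b) Two new weak constraint qualifications and applications. *SIAM J. Optim.*, **22**, 1109–1135.

Bednarczuk, E. M., Leśniewski, K. W. & Rutkowski, K. E. (2021) Abadie condition for infinite programming problems under Relaxed Constant Rank Constraint Qualification Plus. arXiv:2112.07460.

Borwein, J. M. & Wolkowicz, H. (1981) Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A*, **30**, 369–380.

Clarke, F. H. (2005) Necessary conditions in dynamic optimization. *Mem. Amer. Math. Soc.*, **173**, no. 816.

Clarke, F. H. & de Pinho, M. R. (2010) Optimal control problems with mixed constraints. *SIAM J. Control Optim.*, **48**, 4500–4524.

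Gorokhovik, V. V. (2021) Step-affine functions, halfspaces, and separation of convex sets with applications to convex optimization problems. *Proc. Steklov Inst. Math.*, **313**, Suppl. 1.

Janin, R. (1984) Directional derivative of the marginal function in nonlinear programming. *Math. Program. Stud.*, **21**, 110–126.

Li, A. & Ye, J. J. (2016) Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. *Set-Valued Var. Anal.*, **24**, 449–470.

Minchenko, L. & Stakhovski, S. (2011) On relaxed constant rank regularity condition in mathematical programming. *Optimization*, **60**, 429–440.

Moreira, R. B. & de Oliveira, V. A. (2026) A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021.

Olech, C. (1966) Extremal solutions of a control system. *J. Differential Equations*, **2**, 74–101.

de Pinho, M. R. & Ilchmann, A. (2002) Weak maximum principle for optimal control problems with mixed constraints. *Nonlinear Anal.*, **48**, 1179–1196.

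de Pinho, M. R. & Rosenblueth, J. F. (2008) Necessary conditions for constrained problems under Mangasarian–Fromowitz conditions. *SIAM J. Control Optim.*, **47**, 535–552.

Rockafellar, R. T. (1970) *Convex Analysis*. Princeton: Princeton University Press.

Rockafellar, R. T. & Wets, R. J.-B. (1998) *Variational Analysis*. Berlin: Springer.

Wachsmuth, G. (2022) Slater conditions without interior points for programs in Lebesgue spaces with pointwise bounds and finitely many constraints. Preprint.
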